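# Note on a Short Route to Optimal Deflation for Symmetric Quadratic Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tisseur, Garvey and Munro asked for the best conditioned member of a family of transformations used to deflate two eigenvalues, with nonparallel eigenvectors, of a real symmetric quadratic matrix polynomial. Liang's answer is a reduction to a three-variable eigenvalue problem of order 2, together with an affine change of the eigenvalue that makes the objective pseudoconvex on each of two half-spaces. We derive both parts from one Schur complement, under the standing assumptions of the construction. After the change of eigenvalue, the objective has a closed form and is in fact convex on each half-space. The reduction needs one correction: an example of order 5 shows that the original three-parameter family can miss the optimum, and we give one that always contains an optimal transformation.

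**AMS subject classifications:** 65F35, 65F15

**Key words:** deflation, quadratic matrix polynomials, condition number, Schur complement, convexity.

## 1 Introduction

Let
$$Q(\lambda)=\lambda^2M+\lambda C+K,$$
with $M,C,K\in\mathbb R^{n\times n}$ symmetric and $M$ nonsingular. To deflate two eigenvalues of $Q$ is to replace $Q$ by a block diagonal quadratic with the same spectrum, in which those two eigenvalues belong to a scalar block.

When the two eigenvectors are not parallel, Tisseur, Garvey and Munro [7] first make them parallel by applying a transformation $T$ of order $2n$ to a linearization of $Q$. There is a family of such $T$, and they asked which member minimizes $\kappa_2(T)=\|T\|_2\|T^{-1}\|_2$. Liang [4] addressed this question. His main result is spread over Sections 2–5 of [4] and has three parts.

1. The number $\kappa_2(T)^2$ is the ratio of the extreme eigenvalues of a semi-hyperbolic quadratic $H$ of order 2. This quadratic is hyperbolic under an independence condition that is implicit in [4].
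2. The minimization is equivalent to an unconstrained one in three real variables.
3. After a suitable substitution $\lambda\mapsto\nu_1\lambda+\nu_2$ in $Q$, the objective is pseudoconvex on each side of the plane where $T$ is singular.

The proof in [4], the only one we know of, uses explicit pseudoinverse calculations, the min-max theorem for hyperbolic quadratics, and first and second derivatives of eigenvalues. Maréchal and Ye [6] proved pseudoconvexity of the condition number on positive semidefinite matrices, but their result does not cover the nonsymmetric matrix $T$.

Here we give a short proof that needs none of these tools. The quadratic $H$, the idea of discarding directions by monotonicity, and the substitution are Liang's. The simplification comes from a parameter in which $T$ is block triangular with explicit blocks. Parts 1 and 2 then follow from a Schur complement. Part 3 follows, with convexity in place of pseudoconvexity, because the objective is a squared norm divided by a linear function.

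Part 2 is false in general for the particular three variables chosen in [4], so we prove it with a corrected choice. Part 3 is proved for both choices.

Sections 2, 3 and 4 treat the three parts in turn. Section 5 compares the two choices of variables and contains the counterexample, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_j$ for the coordinate vectors, $\otimes$ for the Kronecker product, and $\succ,\succeq$ for the usual orders on symmetric matrices. A singular matrix has $\kappa_2=+\infty$. A symmetric quadratic $H$ with positive definite leading coefficient is *hyperbolic* if $H(\lambda_0)\prec0$ for some real $\lambda_0$, and *semi-hyperbolic* if $H(\lambda_0)\preceq0$ for some real $\lambda_0$. Schur complements and Cauchy interlacing are used in their textbook forms [3].

## 2 Triangularize the transformation

We begin with the construction of [7], as presented in [4, Section 2].

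Let $(\lambda_1,x_1)$ and $(\lambda_2,x_2)$ be the eigenpairs to be deflated, both real or complex conjugate, with $\lambda_1\ne\lambda_2$ and $x_1,x_2$ nonparallel. In the real and complex cases respectively, put
$$(\Lambda,X)=\left(\begin{bmatrix}\lambda_1&0\\0&\lambda_2\end{bmatrix},[x_1\ \ x_2]\right),\qquad
(\Lambda,X)=\left(\begin{bmatrix}\Re\lambda_1&\Im\lambda_1\\-\Im\lambda_1&\Re\lambda_1\end{bmatrix},[\Re x_1\ \ \Im x_1]\right).$$
Then $MX\Lambda^2+CX\Lambda+KX=0$ and $\Lambda^2=s\Lambda-tI_2$, where $s=\lambda_1+\lambda_2$ and $t=\lambda_1\lambda_2$. Let $p=\epsilon(\lambda_1-\lambda_2)^{-1}[1\ \ {-1}]^{\mathrm T}$, with $\epsilon\in\{1,\mathrm i\}$ chosen to make $p$ real, and set
$$\rho=\|Xp\|,\quad a=Xp/\rho,\quad g=X\Lambda p,\quad z=g-\omega a,\quad w=[\omega\ \ \rho\ \ {-t\rho}\ \ \omega-s\rho]^{\mathrm T}.$$
Here $\omega=(e_j^{\mathrm T}g-1)/e_j^{\mathrm T}a$, where $j$ indexes an entry of $a$ of largest modulus. Since $X$ has rank 2 and $p$ is not an eigenvector of $\Lambda$, the vectors $a$ and $z$ are linearly independent.

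With $\alpha_M=a^{\mathrm T}Ma$, $\alpha_C=a^{\mathrm T}Ca$ and $\alpha_K=a^{\mathrm T}Ka$, define
$$S=\begin{bmatrix}\alpha_M&\alpha_C/2\\\alpha_C/2&\alpha_K\end{bmatrix},\qquad
A=\begin{bmatrix}S&0_{2\times1}\\ \hline 0_{2\times1}&S\end{bmatrix}\in\mathbb R^{4\times3},\qquad B=-[Ma\ \ Ca\ \ Ka].$$
Thus the first two rows of $A$ are $[S\ \ 0]$ and the last two are $[0\ \ S]$. The standing assumptions of the construction, recorded in [4, (2.2), (2.4)], are
$$w^{\mathrm T}A=z^{\mathrm T}B,\qquad \operatorname{rank}A=3.\tag{2.1}$$
We assume (2.1) throughout. The rank condition is equivalent to $\det S\neq0$. Indeed, a nonsingular $S$ clearly makes $A$ injective, while $S[\sigma\ \ \tau]^{\mathrm T}=0$ implies $A[\sigma^2\ \ \sigma\tau\ \ \tau^2]^{\mathrm T}=0$.

The problem is to minimize $\kappa_2(T)$ over
$$T=I_{2n}+\begin{bmatrix}ab^{\mathrm T}&ad^{\mathrm T}\\af^{\mathrm T}&ah^{\mathrm T}\end{bmatrix},\qquad V=[b\ \ f\ \ d\ \ h],\qquad VA=B,\quad z^{\mathrm T}V=w^{\mathrm T}.\tag{2.2}$$
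In [4] the same matrices $V$ are written as
$$V=PBA^++U(I_4-AA^+)+\frac{zw^{\mathrm T}}{z^{\mathrm T}z},\qquad z^{\mathrm T}U=0,\qquad P=I_n-\frac{zz^{\mathrm T}}{z^{\mathrm T}z}.$$
These satisfy (2.2) by (2.1), and every solution of (2.2) is obtained by taking $U=PV$.

We first solve the constraints. Put $G=\begin{bmatrix}b&f\\d&h\end{bmatrix}$, so that $T=I_{2n}+(I_2\otimes a)G^{\mathrm T}$. The three columns of $VA$ are the $(1,1)$ block of $GS$, the sum of its off-diagonal blocks, and its $(2,2)$ block. Hence $VA=B$ if and only if
$$G=-N(v)S^{-1},\qquad N(v)=\begin{bmatrix}Ma&\frac12Ca+v\\\frac12Ca-v&Ka\end{bmatrix},\tag{2.3}$$
for a unique $v\in\mathbb R^n$. The constraint $z^{\mathrm T}V=w^{\mathrm T}$ now reads
$$(I_2\otimes z)^{\mathrm T}N(v)+\begin{bmatrix}w_1&w_2\\w_3&w_4\end{bmatrix}S=0.$$
By (2.1), the left side is skew-symmetric for every $v$, so only its $(1,2)$ entry matters. The feasible set is therefore the hyperplane
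$$\mathcal V=\{v:z^{\mathrm T}v=\eta\},\qquad \eta=-\tfrac12(z^{\mathrm T}Ca+\alpha_Cw_1)-\alpha_Kw_2.$$
The map $v\mapsto T$ is affine and injective. We write $\kappa(v)=\kappa_2(T)$.

Next we change basis. Let the columns of $Z$ be an orthonormal basis of $a^\perp$, and put
$$\xi=a^{\mathrm T}v,\qquad F=(I_2\otimes Z)^{\mathrm T}N(v),\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
The matrix $O=[I_2\otimes a\ \ \ I_2\otimes Z]$ is orthogonal, and $N(v)^{\mathrm T}(I_2\otimes a)=S+\xi J$. Hence
$$O^{\mathrm T}TO=\begin{bmatrix}-\xi S^{-1}J&-S^{-1}F^{\mathrm T}\\0&I_{2n-2}\end{bmatrix}.$$
In particular, $T$ is singular exactly when $\xi=0$. With $\Gamma=\xi^2I_2+F^{\mathrm T}F$, we obtain
$$O^{\mathrm T}(TT^{\mathrm T}-\lambda I)O=\begin{bmatrix}S^{-1}\Gamma S^{-1}-\lambda I_2&-S^{-1}F^{\mathrm T}\\-FS^{-1}&(1-\lambda)I_{2n-2}\end{bmatrix}.\tag{2.4}$$
For $\lambda\neq1$, the Schur complement of the lower right block is $(1-\lambda)^{-1}S^{-1}H_v(\lambda)S^{-1}$, where
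$$H_v(\lambda)=\lambda^2S^2-\lambda(S^2+\Gamma)+\xi^2I_2.\tag{2.5}$$
The polynomial in [4, (2.6)] is $S^{-1}H_vS^{-1}$.

**Theorem 2.1.** *The quadratic $H_v$ is semi-hyperbolic, its eigenvalues satisfy $0\le\mu_1\le\mu_2\le1\le\mu_3\le\mu_4$, and*
$$\mu_1=\sigma_{\min}(T)^2,\qquad\mu_4=\|T\|^2,\qquad\kappa(v)=\sqrt{\mu_4/\mu_1}.$$
*For real $\lambda$,*
$$H_v(\lambda)\succ0\iff\lambda\notin[\mu_1,\mu_4].\tag{2.6}$$
*If $a,Ma,Ca,Ka$ are linearly independent, then $H_v$ is hyperbolic and $\mu_2<1<\mu_3$ for every $v$.*

*Proof.* We have $H_v(1)=-F^{\mathrm T}F\preceq0$. Taking determinants in (2.4) gives
$$\det(TT^{\mathrm T}-\lambda I)=(1-\lambda)^{2n-4}\det H_v(\lambda)/(\det S)^2.$$
So the eigenvalues of $TT^{\mathrm T}$ are $\mu_1,\dots,\mu_4$ together with $2n-4$ ones. Since $O^{\mathrm T}TT^{\mathrm T}O$ has the principal submatrix $I_{2n-2}$, interlacing allows at most two of them on either side of 1. This proves the ordering and the formulas.

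For $\lambda\ne1$, the matrix (2.4) is definite exactly when its Schur complement is definite with the sign of $1-\lambda$, that is, when $H_v(\lambda)\succ0$. This proves (2.6), since at $\lambda=1$ both sides of (2.6) are false.

Finally, suppose $F[\sigma\ \ \tau]^{\mathrm T}=0$. Multiplying the upper block by $\sigma$ and the lower block by $\tau$, and adding, gives $Z^{\mathrm T}(\sigma^2Ma+\sigma\tau Ca+\tau^2Ka)=0$. Under the independence assumption this forces $\sigma=\tau=0$, so $H_v(1)\prec0$. □

## 3 Reduce the problem

Let $m,c,k$ be the orthogonal projections of $Ma,\frac12Ca,Ka$ onto $a^\perp$. Multiplying out $F^{\mathrm T}F$ gives
$$\Gamma=(\|v\|^2+\beta)I_2+\begin{bmatrix}\ell_1&\ell_2\\\ell_2&-\ell_1\end{bmatrix},\tag{3.1}$$
where $\beta=\|c\|^2+\frac12(\|m\|^2+\|k\|^2)$ and
$$\ell(v)=\begin{bmatrix}\ell_1\\\ell_2\end{bmatrix}=\begin{bmatrix}\frac12(\|m\|^2-\|k\|^2)-2c^{\mathrm T}v\\c^{\mathrm T}(m+k)+(m-k)^{\mathrm T}v\end{bmatrix}.$$
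Thus $H_v$ depends on $v$ only through $\|v\|^2$ and the inner products of $v$ with $a$, $c$ and $m-k$. This suggests the feasible family
$$v(y)=\frac{\eta z}{z^{\mathrm T}z}+P\,[a\ \ \ c\ \ \ m-k]\,y,\qquad y\in\mathbb R^3.\tag{3.2}$$
Let $\mathcal V_\pm=\{v\in\mathcal V:\pm a^{\mathrm T}v>0\}$. Because $Pa\ne0$, the sets $\{y:v(y)\in\mathcal V_\pm\}$ are two opposite open half-spaces of $\mathbb R^3$.

**Theorem 3.1.** *On each of $\mathcal V_+$ and $\mathcal V_-$, the function $\kappa$ attains its minimum at a point of the form (3.2). Consequently,*
$$\min_{T\text{ as in (2.2)}}\kappa_2(T)=\min_{y\in\mathbb R^3}\sqrt{\mu_4/\mu_1},\tag{3.3}$$
*where $\mu_1$ and $\mu_4$ are the extreme eigenvalues of $H_{v(y)}$.*

*Proof.* Project $v\in\mathcal V$ orthogonally onto the affine space (3.2), and write $v=v(y)+u$. Then $u$ is orthogonal to $z,a,c,m-k$, and hence to $v(y)$. So $v$ and $v(y)$ have the same $\xi$, and (2.5) and (3.1) give
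$$H_{v(y)}(\lambda)=H_v(\lambda)+\lambda\|u\|^2I_2\succeq H_v(\lambda)\qquad(\lambda\ge0).$$
By (2.6), the interval $[\mu_1,\mu_4]$ for $v(y)$ lies inside the one for $v$. Therefore $\kappa(v(y))\le\kappa(v)$.

The minima exist because $\sigma_{\min}(T)\le1\le\|T\|$. Indeed, $\kappa(v)\le r$ forces $\|T\|\le r$ and $\sigma_{\min}(T)\ge1/r$, so the sublevel sets of $\kappa$ in $\mathcal V_\pm$ are compact. □

The coefficients of $H_{v(y)}$ are polynomials of degree at most two in $y$. Once they are formed, the cost of evaluating the objective in (3.3) does not depend on $n$.

## 4 Convexify the problem

Suppose first that $S^2=\alpha^2I_2$ for some $\alpha>0$.

**Theorem 4.1.** *If $S^2=\alpha^2I_2$, then for $\xi\ne0$,*
$$\kappa(v)=\frac{\alpha\|T\|^2}{|\xi|},\qquad
\kappa(v)+\frac1{\kappa(v)}=\frac{\phi(v)}{\alpha|\xi|},\qquad \phi(v):=\alpha^2+\beta+\|v\|^2+\|\ell(v)\|.\tag{4.1}$$
*On each of $\mathcal V_+$ and $\mathcal V_-$, the function $\kappa$ is convex and has exactly one minimizer.*

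*Proof.* By (3.1), the eigenvalues of $\Gamma$ are $\gamma_\pm=\|v\|^2+\beta\pm\|\ell\|$. Diagonalizing $\Gamma$ splits $H_v$ into the two scalar quadratics
$$\alpha^2\lambda^2-(\alpha^2+\gamma_\pm)\lambda+\xi^2.$$
Their pairs of positive roots have the same product, so the pair with the larger sum encloses the other. Hence
$$\mu_1\mu_4=\xi^2/\alpha^2,\qquad \mu_1+\mu_4=\phi(v)/\alpha^2.$$
Dividing $\mu_4=\|T\|^2$ and $\mu_1+\mu_4$ by $\sqrt{\mu_1\mu_4}$ gives (4.1).

On $\mathcal V_\pm$, the function $\|T\|$ is nonnegative and convex, and $|\xi|$ is positive and affine. The map $(\sigma,\tau)\mapsto\sigma^2/\tau$ is convex for $\tau>0$ and nondecreasing in $\sigma\geq0$ [1, Section 3.1.5]. So $\kappa$ is convex by the first formula.

A minimizer exists by Theorem 3.1. Since $\phi$ is strictly convex, the midpoint of two distinct minimizers would have a smaller value of $\kappa+1/\kappa$, and hence of $\kappa$. This proves uniqueness. □

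The second formula in (4.1) is a form of the known expression for the norm of a block triangular operator with scalar diagonal blocks; see [2].

Convexity survives any affine parameterization $y\mapsto v$. It also gives, for $y,y'$ in the same half-space,
$$\kappa(y')<\kappa(y)\ \Longrightarrow\ D\kappa(y;y'-y)\le\kappa(y')-\kappa(y)<0,$$
where $D$ is the one-sided directional derivative. At points of differentiability, this is the pseudoconvexity [5] asserted in [4].

*Remark 4.1.* The generic strict positivity of the projected Hessian in [4, Section 5] also follows. Where $\xi\neq0$ and $\ell\ne0$, the function $\kappa$ is smooth and exceeds 1. Differentiate $\phi=\alpha|\xi|(\kappa+1/\kappa)$ twice in a direction $u$ orthogonal to $\nabla\kappa$. This gives
$$\alpha|\xi|(1-\kappa^{-2})\,u^{\mathrm T}\nabla^2\kappa\,u=u^{\mathrm T}\nabla^2\phi\,u\ge2\|u\|^2.$$

It remains to arrange that $S^2$ is scalar. Following [4, (5.1)], take
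$$\widetilde Q(\lambda)=\nu_1^{-2}Q(\nu_1\lambda+\nu_2)=\lambda^2M+\lambda\frac{2\nu_2M+C}{\nu_1}+\frac{Q(\nu_2)}{\nu_1^2},$$
and keep the same eigenvectors. If $\alpha_M\ne0$, use Liang's values
$$\nu_1=\frac{\sqrt{|\det S|}}{\alpha_M},\qquad \nu_2=-\frac{\alpha_C}{2\alpha_M}.$$
If $\alpha_M=0$, a case not treated in [4], then $\alpha_C\ne0$, and we use $\nu_1=1$, $\nu_2=-\alpha_K/\alpha_C$.

**Theorem 4.2.** *The deflation data of $\widetilde Q$ satisfy (2.1), and $\widetilde S^2$ is a positive multiple of $I_2$. Hence Theorems 2.1, 3.1 and 4.1 all apply to $\widetilde Q$. In particular, its objective (3.3) is convex on each of the two half-spaces.*

*Proof.* We have $\widetilde\Lambda=(\Lambda-\nu_2I_2)/\nu_1$ and $\widetilde p=\nu_1p$, so $\widetilde a=\pm a$. Substitution gives, in the two cases respectively,
$$\widetilde S=\alpha_M\begin{bmatrix}1&0\\0&\operatorname{sign}\det S\end{bmatrix},\qquad \widetilde S=\frac{\alpha_C}2\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
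Only the first condition in (2.1) is left to check. Applying $MX\Lambda^2+CX\Lambda+KX=0$ to $p$ and to $(\Lambda-sI_2)p$ yields
$$Cg+\rho(K-tM)a=-sMg,\qquad K(g-s\rho a)=t(Mg+\rho Ca).$$
Put $\theta=a^{\mathrm T}(Mg+\frac\rho2Ca)=\frac12a^{\mathrm T}(2MX\Lambda+CX)p$. The definitions of $z$ and $w$ then give
$$w^{\mathrm T}A-z^{\mathrm T}B=\Big[\theta,\ \ a^{\mathrm T}\big(Cg+\rho(K-tM-\tfrac s2C)a\big),\ \ a^{\mathrm T}\big(Kg-\rho(sK+\tfrac t2C)a\big)\Big]=\theta\,[1,\ -s,\ t].$$
So the condition says that $\theta=0$. The substitution divides $2MX\Lambda+CX$ by $\nu_1$ and multiplies $p$ by $\nu_1$. Hence $\widetilde\theta=\pm\theta=0$. □

## 5 Compare the two reductions

Let $\mathcal E=\operatorname{span}\{a,Ma,Ca,Ka\}$. The family in [4, (3.2), (3.6)], which is defined when $a^{\mathrm T}z\ne0$, consists of the feasible $V$ whose columns lie in $\mathcal E$. By (2.3), it corresponds to $\mathcal V\cap\mathcal E$. It is parameterized affinely, so Theorems 4.1 and 4.2 prove the pseudoconvexity assertion of [4] for that family as well.

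If $z\in\mathcal E$, then $\mathcal V\cap\mathcal E$ contains (3.2), and Theorem 3.1 proves the reduction of [4] as stated. For general $z$, the argument in [4, Section 3] projects the parameter onto $\mathcal E$, and this projection can violate the constraint involving $z$. The following example shows that the optimum can really be lost.

**Example 5.1.** Let $n=5$, $\Delta=\operatorname{diag}(1,1,0,1,1)$ and $E_{ij}=e_ie_j^{\mathrm T}+e_je_i^{\mathrm T}$. Take
$$M=\Delta+E_{13},\qquad C=2E_{15}-E_{23}-E_{24},\qquad K=-\Delta+E_{14}-2E_{25}.$$
Then $\det M=-1$, and $Q$ has the eigenpairs $(1,e_1+e_2)$ and $(-1,e_2-e_1)$. They are of opposite types, since $x_i^{\mathrm T}Q'(\lambda_i)x_i=\pm4$. The data of Section 2 are
$$a=e_1,\quad z=e_1+e_2,\quad w=[-1\ \ 1\ \ 1\ \ {-1}]^{\mathrm T},\quad S=\operatorname{diag}(1,-1),\quad\eta=1,$$
and $w^{\mathrm T}A=z^{\mathrm T}B=[-1\ \ 0\ \ 1]$. Thus (2.1) holds and $\widetilde Q=Q$.

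Moreover $m=e_3$, $k=e_4$ and $c=e_5$, so $\mathcal E=e_2^\perp$ has dimension four. Formula (4.1) becomes
$$\kappa+\frac1\kappa=\frac{3+\|v\|^2+\sqrt{4v_5^2+(v_3-v_4)^2}}{|v_1|},\qquad v_1+v_2=1.$$
On $\mathcal V\cap\mathcal E$ we have $v_1=1$, and the least value is $4$. The feasible point $v=\sqrt2\,e_1+(1-\sqrt2)e_2$ gives $4\sqrt2-2<4$. The corresponding condition numbers are about $3.73$ and $3.36$. Hence problem (3.6) of [4] is not equivalent to (2.2) for this $Q$.

## 6 Concluding remarks

Under the standing assumptions (2.1), an optimal transformation can always be found from the three-variable problem (3.3). After the change of eigenvalue in Section 4, that problem consists of two convex minimizations with an explicit objective, and the better of the two solutions is globally optimal.

As in [4], the change of eigenvalue also changes the family of transformations. The convex problems give the optimum for $\widetilde Q$, whose value need not equal the optimum for $Q$. Theorems 2.1 and 3.1 hold for $Q$ itself, but we claim convexity only when $S^2$ is scalar.
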